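# Explanation Enumeration by Resolution or Cutting Planes Is Not Output-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal feature attribution (FFA) scores a feature by the share of abductive explanations (AXp's) that contain it. The anytime algorithm of Yu, Farr, Ignatiev and Stuckey lists AXp's and contrastive explanations (CXp's) with one incremental SAT solver, switching between the two kinds. This paper shows that no switching rule makes the complete enumeration output-polynomial, as long as the solver reasons by resolution or cutting planes without new variables.

For every fixed $d\ge2$ and $\varepsilon>0$, and for arbitrarily large $N$, there is a decision tree prediction with at most $N$ explanations and all CXp's of size at most $d$ on which such a solver needs $N^{(1/2-\varepsilon)(d-1)}$ inferences. The exponent is optimal up to a factor of essentially two: on $m$ features, $(m+1)^dN^{d-1}$ resolution steps always suffice to prove the lists complete. Letting $d$ grow gives the lower bound $N^{\Omega(\sqrt{\log N/\log\log N})}$. No complexity assumption is used.

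## 1 Introduction

Formal explainability answers questions about a prediction by reasoning about the model itself. An AXp is a minimal set of features whose values force the prediction. A CXp is a minimal set of features that can be changed so as to overturn it. The two families are minimal hitting sets of one another (Ignatiev et al. 2020). FFA turns the AXp's into importance scores (Yu, Ignatiev, and Stuckey 2023).

Yu et al. (2023) compute FFA with a variant of the MARCO algorithm (Liffiton et al. 2016). Every explanation found becomes a clause in a SAT solver, which then proposes the next candidate. Their algorithm first targets CXp's and later switches to AXp's, keeping everything the solver has learnt. They also prove that FFA is #P-hard when all CXp's have size two. That theorem does not limit their algorithm on instances with few explanations. As each iteration yields a new explanation, one might hope that a good switching rule and good solver heuristics would keep the total work polynomial in the number $N$ of explanations.

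The closest earlier results concern hypergraph dualization, which is solvable in quasi-polynomial time (Fredman and Khachiyan 1996). Kobayashi, Kurita, and Wasa (2026) exclude time $N^{o(\sqrt{\log N/\log\log N})}$ under the Exponential Time Hypothesis (ETH). Mary (2026) adapts their reduction to hyperedges of bounded size, assuming ETH or its strong form. These bounds are conditional, and a refutation of ETH has recently been claimed (see the discussion in Gurumukhani et al. 2026).

Unconditional bounds are known for particular methods. Branching on variables without sharing work between branches can take $N^{\Omega(\log N)}$ steps (Jukna et al. 1999; Elbassioni 2026). Superpolynomial bounds also hold for the second Fredman–Khachiyan algorithm without memoization and for Berge multiplication (Elbassioni 2026), and for the MMCS algorithm (Hörmann and Schirneck 2026). None of these bounds covers a solver that learns clauses and reuses them.

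This paper proves an unconditional lower bound for such solvers, and also for solvers based on cutting planes. To our knowledge, it is the first superpolynomial lower bound on monotone duality formulas for either proof system in its general, dag-like form. The bound holds even if all explanations are supplied in advance. We also determine its dependence on CXp size up to a factor of essentially two in the exponent.

The construction modifies the polynomial labels of Kobayashi, Kurita, and Wasa. Their reduction does not directly preserve resolution lower bounds, because one clause over its variables can express any property of a whole block of original variables. We therefore combine the labels with a random set system that stays hard when entire blocks can be inspected for free. Its analysis uses the bottleneck counting method of Haken and Cook (1999).

## 2 Preliminaries

### 2.1 Formal Explanations and FFA

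Let $\mathcal F$ be a set of $m$ features, $\kappa$ a classifier and $\mathbf v$ a data point. Our examples use Boolean features and $\mathbf v=\mathbf 0$.

A set $\mathcal Y\subseteq\mathcal F$ is a *weak CXp* if some point $\mathbf x$ that agrees with $\mathbf v$ outside $\mathcal Y$ has $\kappa(\mathbf x)\ne\kappa(\mathbf v)$. The CXp's are the minimal weak CXp's. The AXp's are the complements of the maximal sets that are not weak CXp's. Denote the two families by $\mathbb C$ and $\mathbb A$. Then
$$\mathrm{ffa}(i)=\frac{|\{\mathcal X\in\mathbb A: i\in\mathcal X\}|}{|\mathbb A|}.$$

### 2.2 Computing FFA

Let the Boolean variable $u_i$ mean that feature $i$ may change. For lists $\mathbb A'\subseteq\mathbb A$ and $\mathbb C'\subseteq\mathbb C$, the *blocking formula* is
$$\Phi(\mathbb A',\mathbb C')=\bigwedge_{\mathcal X\in\mathbb A'}\Big(\bigvee_{i\in\mathcal X}u_i\Big)\ \wedge\ \bigwedge_{\mathcal Y\in\mathbb C'}\Big(\bigvee_{i\in\mathcal Y}\neg u_i\Big).$$

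It is unsatisfiable exactly when both lists are complete. Indeed, every set either contains a CXp or is disjoint from an AXp. Conversely, a missing CXp is a model, and so is the complement of a missing AXp.

The algorithm of Yu et al. (2023) asks for a minimal model when it targets CXp's and a maximal model when it targets AXp's. It converts the model into a new explanation and adds the corresponding clause. The enumeration is complete when the solver reports unsatisfiability.

### 2.3 The Complexity of Refutations

A *resolution step* derives $C\vee D$ from $C\vee u_i$ and $D\vee\neg u_i$. Conflict-driven clause learning derives its clauses by such steps (Beame, Kautz, and Sabharwal 2004).

Our lower bound holds for the stronger system of *semantic cutting planes* (see Filmus, Hrubeš, and Lauria 2016). A refutation is a sequence of linear inequalities in the variables $u_i$, with arbitrary real coefficients, whose last line has no solution in $\{0,1\}^m$. Each line is one of the following:

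- a clause of the formula, written as an inequality;
- an inequality that holds on all of $\{0,1\}^m$;
- an *inference*, that is, an inequality implied on $\{0,1\}^m$ by two earlier lines.

A line may be used any number of times. Every resolution step is an inference, as are the addition, division and saturation steps of pseudo-Boolean solvers.

## 3 The Cost of SAT-Based Enumeration

The switching rule affects the order in which clauses reach the solver, but every complete run ends with the same formula. We show that this formula can be hard to refute.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $\gamma>0$ and infinitely many $N$ with the following property. For every integer $d$ with*
$$2\le d\le\gamma\sqrt{\ln N/\ln\ln N},$$
*there are a decision tree on $m$ Boolean features and a data point such that:*

1. *every CXp has size at most $d$, and $|\mathbb A|+|\mathbb C|\le N$;*
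2. *the tree has at most $(m+1)^{d+1}\le N^{\varepsilon}$ leaves;*
3. *every semantic cutting planes refutation of $\Phi(\mathbb A,\mathbb C)$ has at least $N^{(1/2-\varepsilon)(d-1)}$ inferences.*

Section 3.1 builds the tree, and Section 3.2 proves the theorem. Section 3.3 gives the upper bound. Section 3.4 considers stopping before the enumeration is complete.

### 3.1 A Decision Tree with Few Explanations

Fix an integer $k\ge4$. Let $s$ be a power of two, sufficiently large in terms of $k$, and let $d\ge2$ satisfy $kd^2\le s$. Put
$$t=d-1,\qquad q=s^{k^2},\qquad Q=q^t,\qquad M=s^{3k},\qquad r=kts,\qquad \theta=s^{-k/s}.$$
Then $t\le\sqrt s$, $2r\le s^2$ and $M\le q$.

The features are the pairs $(b,p)$, where $b\in\{1,\dots,2s\}$ and $p$ is a polynomial of degree less than $t$ over the field $\mathrm{GF}(q)$. The $Q$ features with first component $b$ form *block* $b$, so $m=2sQ$. A *selector* is a set with exactly one feature from each block.

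**Lemma 1.** *There are sets $T_1,\dots,T_M\subseteq\mathcal F$ such that:*

- *(a) every selector is contained in some $T_j$;*
- *(b) any $r$ of the sets, with distinct indices, have at most $s^2$ common features in each block;*
- *(c) each $T_j$ has at most $(1+1/s)\theta Q$ features in each block.*

*Proof.* Put each feature into each $T_j$ independently with probability $\theta$.

A given selector lies in $T_j$ with probability $\theta^{2s}=s^{-2k}$. Hence (a) fails with probability at most
$$Q^{2s}(1-s^{-2k})^M\le\exp(2k^2ts\ln s-s^k).$$

A given feature lies in $r$ given sets with probability $\theta^r=1/Q$. The probability that at least $s^2$ features of a given block do so is at most $\binom{Q}{s^2}Q^{-s^2}\le1/(s^2)!$. Hence (b) fails with probability at most
$$\frac{2sM^r}{(s^2)!}\le 4s\exp(3k^2ts\ln s-s^2\ln2).$$

For large $s$ we have $\theta\ge1/2$. Hoeffding's inequality then shows that (c) fails with probability at most $2sM\exp(-Q/(2s^2))$.

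Since $t\le\sqrt s$ and $Q\ge s^{16}$, all three bounds tend to zero as $s$ grows, uniformly in $d$. ∎

Fix such sets, and fix distinct points $\alpha_1,\dots,\alpha_M\in\mathrm{GF}(q)$. Call $\mathcal Y\subseteq\mathcal F$ *safe at block $b$* if there is an index $j$ such that

- the whole of $\mathcal Y$ is contained in $T_j$, and
- all polynomials $p$ with $(b,p)\in\mathcal Y$ take the same value at $\alpha_j$.

Call $\mathcal Y$ *safe* if it is safe at every block. Subsets of safe sets are safe, and selectors are safe by (a).

In the construction of Kobayashi, Kurita, and Wasa, all blocks use the same index $j$, which gives minimal unsafe sets of size up to $2t$. Letting the index vary between blocks reduces this size to $t+1$.

**Lemma 2.** *Every minimal unsafe set has size at most $d$. There are at most $(Mq)^{2s}$ maximal safe sets.*

*Proof.* Let $\mathcal Y$ be unsafe. We first find a block $b$ at which $\mathcal Y$ is not safe and in which it has at least two features. If $\mathcal Y$ lies in some $T_j$, it is safe at every block in which it has at most one feature, so any failing block will do. Otherwise it fails at every block, and by (a) it has two features in one of them.

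Choose distinct $(b,p),(b,p')\in\mathcal Y$. There are at most $t-1$ indices $j$ with $p(\alpha_j)=p'(\alpha_j)$. For each such $j$, the set $\mathcal Y$ contains either a feature outside $T_j$ or a feature $(b,p'')$ with $p''(\alpha_j)\ne p(\alpha_j)$. Pick one. The picked features, together with $(b,p)$ and $(b,p')$, form a subset of $\mathcal Y$ that is not safe at $b$. Its size is at most $t+1=d$.

Now let $\mathcal Y$ be a maximal safe set. For each block $b$, choose an index $j_b$ that witnesses safety, and let $\beta_b$ be the common value at $\alpha_{j_b}$. If $\mathcal Y$ misses the block, choose $\beta_b$ arbitrarily. The set
$$\{(b,p)\in T_{j_1}\cap\dots\cap T_{j_{2s}}:\ p(\alpha_{j_b})=\beta_b\}$$
is safe and contains $\mathcal Y$, so it equals $\mathcal Y$. Thus $\mathcal Y$ is determined by the $2s$ pairs $(j_b,\beta_b)$. ∎

Define $\kappa(\mathbf x)=1$ if the set $\{i:x_i=1\}$ is unsafe and has size at most $d$. Otherwise let $\kappa(\mathbf x)=0$. Take $\mathbf v=\mathbf0$, which has class 0. By Lemma 2, the weak CXp's are exactly the unsafe sets. Therefore every CXp has size at most $d$, and
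$$|\mathbb C|\le(m+1)^d,\qquad|\mathbb A|\le(Mq)^{2s}.\tag{1}$$

A decision tree for $\kappa$ reads the features in a fixed order and stops early once it has seen $d+1$ ones. Each leaf is determined by the positions of the ones on its path, so there are at most $(m+1)^{d+1}$ leaves.

### 3.2 Completing the Enumeration is Hard

For finite sets $L$ and $R$, a *triangle* is a set of the form
$$\{(x,y)\in L\times R:\varphi(x)<\psi(y)\},$$
where $\varphi$ and $\psi$ are real-valued functions.

The next lemma is a form of bottleneck counting (Haken and Cook 1999; Jukna 1999). Fleming et al. (2017) and Hrubeš and Pudlák (2017) applied this type of argument to cutting planes on random formulas, and Sokolov (2024) worked directly with triangles. We prove the version we need.

**Lemma 3.** *Let $|L|=|R|=n$, and let $A_j\times B_j\subseteq L\times R$ be rectangles, for $1\le j\le M$. Suppose that, for positive integers $r$ and $K$:*

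- *any $r$ of the $A_j$ with distinct indices have at most $K$ common elements, and likewise for the $B_j$;*
- *$|B_j|\le n/(2r)$ for every $j$.*

*Consider a sequence of triangles ending with $L\times R$. Suppose each triangle either lies in one of the rectangles or is derived, meaning that it lies in the union of two earlier triangles. Then at least $n/(2K(2r)^r)$ triangles are derived.*

*Proof.* We process the triangles in order, maintaining sets $L'\subseteq L$ and $R'\subseteq R$. Initially $L'=L$ and $R'=R$.

The *width* of $x\in L'$ in a triangle $\Delta$ is the least number of the given rectangles that cover its row $\Delta\cap(\{x\}\times R')$. The width of $y\in R'$ is defined in the same way for its column $\Delta\cap(L'\times\{y\})$. Shrinking $L'$ and $R'$ never increases a width.

We maintain the invariant that all widths in all processed triangles are at most $r$. A triangle that lies in one rectangle needs no action. In a derived triangle $\Delta$, the invariant bounds all widths by $2r$. We restore the invariant by simultaneously deleting from $L'$ and $R'$ all elements whose width in $\Delta$ exceeds $r$.

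We claim that this step deletes at most $K(2r)^r$ elements of $L'$. Let $\varphi,\psi$ define $\Delta$, and consider $L',R'$ just before the deletion. For each $y\in R'$, fix a set $J(y)$ of at most $2r$ indices whose rectangles cover its column.

Grow a tree of index sequences, starting from the empty sequence. Let $\sigma$ be a sequence of length less than $r$. If $R'\setminus\bigcup_{j\in\sigma}B_j$ is empty, then $\sigma$ has no children. Otherwise fix an element $y_\sigma$ of this set that maximizes $\psi$. The children of $\sigma$ are its extensions by one index from $J(y_\sigma)$. The tree has at most $(2r)^r$ sequences of length $r$.

Let $x\in L'$ have width greater than $r$. Suppose we have reached a sequence $\sigma$ of fewer than $r$ distinct indices, with $x\in A_j$ for all $j\in\sigma$. These rectangles do not cover the row of $x$. So some $y\in R'\setminus\bigcup_{j\in\sigma}B_j$ satisfies
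$$\varphi(x)<\psi(y)\le\psi(y_\sigma).$$
Thus $(x,y_\sigma)\in\Delta$, and some $j\in J(y_\sigma)$ has $x\in A_j$ and $y_\sigma\in B_j$. By the choice of $y_\sigma$, this index is not in $\sigma$. Append it and continue.

We arrive at a sequence of $r$ distinct indices whose sets $A_j$ all contain $x$. Each such sequence accounts for at most $K$ elements $x$, which proves the claim. The same bound holds for $R'$, by exchanging the two sides and negating $\varphi$ and $\psi$.

If fewer than $n/(2K(2r)^r)$ triangles are derived, then $|L'|,|R'|>n/2$ at the end. Any $x\in L'$ has width at most $r$ in $L\times R$. Hence $r$ of the sets $B_j$ cover $R'$, which gives $|R'|\le n/2$, a contradiction. ∎

*Proof of Theorem 1.* Put
$$k=\lceil4/\varepsilon\rceil,\qquad\gamma=\big(2k^2(k+4)\big)^{-1/2},\qquad N=s^{2ks(k+4)},$$
where $s$ is any sufficiently large power of two. Since $\ln\ln N\ge\ln s$, we have $\ln N/\ln\ln N\le2ks(k+4)$. So every $d$ allowed by the theorem satisfies $kd^2\le s$, and Section 3.1 applies.

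We have $m+1\le s^2Q\le s^{k^2d}$. Consequently
$$(m+1)^{d+1}\le s^{2k^2d^2}\le s^{2ks}\le N^\varepsilon.$$
By (1),
$$|\mathbb A|+|\mathbb C|\le s^{2ks(k+3)}+s^{2ks}\le N.$$
This proves the first two statements.

Let $L$ consist of the sets with exactly one feature from each of the first $s$ blocks and no others. Define $R$ in the same way for the last $s$ blocks. Then $|L|=|R|=Q^s$. Put
$$A_j=\{x\in L:x\subseteq T_j\},\qquad B_j=\{y\in R:y\subseteq T_j\}.$$
Lemma 1(b) gives the first hypothesis of Lemma 3 with $K=s^{2s}$. Lemma 1(c) and $2r\le s^2$ give the second:
$$|B_j|\le(1+1/s)^s\theta^sQ^s\le e\,s^{-k}Q^s\le Q^s/(2r).$$

Identify $(x,y)$ with the assignment that sets $u_i=1$ exactly for $i\in x\cup y$. A line $\sum_i w_iu_i\ge w_0$ is false at $(x,y)$ exactly when
$$\sum_{i\in x}w_i<w_0-\sum_{i\in y}w_i.$$
So the pairs that falsify a line form a triangle. Consider the triangles of a refutation.

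- A CXp clause has an empty triangle, because selectors are safe. An inequality valid on $\{0,1\}^m$ also has an empty triangle.
- The clause of an AXp $\mathcal X$ is false only if $x\cup y\subseteq\mathcal F\setminus\mathcal X$. The latter set is safe, so it lies in some $T_j$. The triangle therefore lies in $A_j\times B_j$.
- The triangle of an inference lies in the union of the triangles of its premises.
- The last triangle is $L\times R$.

By Lemma 3, the number of inferences is at least
$$\frac{Q^s}{2s^{2s}(2r)^r}\ \ge\ \frac{s^{k^2ts}}{s^{3s}\,s^{2kts}}\ \ge\ s^{kts(k-3)}=N^{(d-1)\frac{k-3}{2(k+4)}}.$$
Finally, $\frac{k-3}{2(k+4)}=\frac12-\frac{7}{2(k+4)}\ge\frac12-\varepsilon$. ∎

**Corollary 1.** *Consider any version of MARCO that finishes by refuting its blocking formula in resolution or semantic cutting planes over the variables $u_i$. On the instances of Theorem 1, it makes at least $N^{(1/2-\varepsilon)(d-1)}$ inferences in total. This holds for every switching rule, extraction order and policy for keeping learnt clauses. In particular, for infinitely many $N$ there is an instance with at most $N$ leaves and at most $N$ explanations on which it makes*
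$$N^{\Omega(\sqrt{\log N/\log\log N})}$$
*inferences.*

*Proof.* The derivations from all solver calls together form a refutation of $\Phi(\mathbb A,\mathbb C)$. For the last statement, take $\varepsilon=1/4$ and the largest allowed $d$. ∎

**Remark.** The same explanations arise for an additive ensemble of at most $N^\varepsilon$ trees of depth at most $d$. Use one tree per CXp, scoring 1 if all its features equal 1 and scoring 0 otherwise. Predict class 1 when the total score is positive. Thus ensembles of depth four and five already force exponents arbitrarily close to $3/2$ and $2$, respectively.

### 3.3 Small CXp's Give Short Refutations

The exponent in Theorem 1 cannot be raised beyond $d-1$. To show this, we express in resolution the vertex-by-vertex enumeration of maximal independent sets (Tsukiyama et al. 1977; Lawler, Lenstra, and Rinnooy Kan 1980; Eiter, Gottlob, and Makino 2003).

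**Theorem 2.** *If every CXp has size at most $d$, where $d\ge1$, then $\Phi(\mathbb A,\mathbb C)$ has a resolution refutation with at most $(m+1)^d|\mathbb A|^{d-1}$ steps.*

*Proof.* Let $H$ be a family of subsets of a set $V$. A subset of $V$ is *independent* if it contains no member of $H$. Write $P(S)=\bigvee_{i\in S}u_i$. Let $\Psi(H)$ consist of the clauses $\bigvee_{i\in E}\neg u_i$ for $E\in H$, and the clauses $P(V\setminus I)$ for maximal independent sets $I$. Then $\Psi(\mathbb C)=\Phi(\mathbb A,\mathbb C)$.

Put $a=|\mathbb A|\ge1$. Let $S_d$ be the largest number of steps needed to refute $\Psi(H)$ when $|V|\le m$, all members of $H$ have size at most $d$, and there are at most $a$ maximal independent sets. We allow weakening for free, since it can be removed without adding resolution steps. We may assume $\emptyset\notin H$, since otherwise the empty clause is an axiom.

If $d=1$, there is one positive clause, and we resolve it with the negative unit clauses. Hence $S_1\le m$.

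Let $d\ge2$. Number the elements of $V$ from 1 and put $V_i=\{1,\dots,i\}$. Every $W\subseteq V$ has at most $a$ maximal independent subsets, because each is the intersection of $W$ with a maximal independent subset of $V$.

For $i=|V|,\dots,0$, we derive $P(V_i\setminus I)$ for every maximal independent subset $I$ of $V_i$. At the first stage these clauses are axioms. At the last stage we obtain the empty clause.

Suppose stage $i\ge1$ is complete. By weakening, $P(V_i\setminus J)$ is available for every independent $J\subseteq V_i$. Let $I$ be a maximal independent subset of $V_{i-1}$, and put $D=P(V_{i-1}\setminus I)$. Then $D\vee u_i$ is available. On the ground set $I$, define
$$H'=\{E\setminus\{i\}:E\in H,\ i\in E\subseteq I\cup\{i\}\}.$$
Its members have size at most $d-1$. If $J$ is maximal independent for $H'$, then $J\cup\{i\}$ is a maximal independent subset of $I\cup\{i\}$ for $H$. So there are at most $a$ such sets $J$, and $\Psi(H')$ has a refutation with at most $S_{d-1}$ steps.

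Add the literals of $D\vee\neg u_i$ to every line of this refutation. Their variables lie outside $I$, so all steps remain valid. Each negative axiom becomes a weakening of an axiom of $\Psi(H)$. Each positive axiom $P(I\setminus J)$ becomes a weakening of the available clause $P(V_i\setminus(J\cup\{i\}))$. We have therefore derived $D\vee\neg u_i$, and one more step gives $D$.

It follows that $S_d\le ma(S_{d-1}+1)$. Hence
$$S_d+1\le(m+1)(ma+1)^{d-1}\le(m+1)^da^{d-1}.\qquad∎$$

In particular, every instance that satisfies the first two statements of Theorem 1 has a refutation with at most $N^{d-1+\varepsilon}$ steps.

### 3.4 Stopping Early

An anytime algorithm can skip the final refutation, and its estimate may well be accurate. However, if the classifier is otherwise unrestricted, the lists alone may then guarantee almost nothing.

**Proposition 1.** *Consider a Boolean classifier on $m$ features with $\kappa(\mathbf0)=0$ and at most $N$ explanations at $\mathbf0$. Add $2h+1$ unused Boolean features $z_0,z_1,z_1',\dots,z_h,z_h'$, so that $\mathrm{ffa}(z_0)=0$. If $\Phi(\mathbb A',\mathbb C')$ is satisfiable, then some classifier on the enlarged feature set has, at $\mathbf 0$, all of $\mathbb A'$ as AXp's, all of $\mathbb C'$ as CXp's, and*
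$$\mathrm{ffa}(z_0)\ge\frac{2^h}{2^h+N+m}.$$

*Proof.* For a set $S$ of original features, let $f(S)=1$ if $S$ contains an AXp, and $f(S)=0$ otherwise. Let $S^*$ be a missing AXp or the complement of a missing CXp. In both cases, $f$ is 0 on the proper subsets of $S^*$ and 1 on its proper supersets.

For a set $Z$ of added features, let $g(Z)=1$ exactly when $Z$ contains $z_0$ and meets every pair $\{z_l,z_l'\}$. Put $f'(S\cup Z)=g(Z)$ if $S=S^*$, and $f'(S\cup Z)=f(S)$ otherwise. Then $f'$ is monotone. Let the new classifier predict 0 exactly when $f'(\{i:x_i=0\})=1$. Its AXp's are the minimal true sets of $f'$, and its CXp's are the complements of the maximal false sets.

Neither a listed AXp nor the complement of a listed CXp in the original features equals $S^*$. When $Z$ is empty we have $f'\le f$, so the listed AXp's remain AXp's. When $Z$ contains all added features we have $f'\ge f$, so the listed CXp's remain CXp's.

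Exactly $2^h$ AXp's of the new classifier have original part $S^*$, and all of them contain $z_0$. Each of its other AXp's is an original AXp or is $S^*$ with one original feature added. There are at most $N+m$ of these. ∎

For $0<\delta<1$, take $h=\lceil\log_2((N+m)/\delta)\rceil$. Suppose some estimate has error below $(1-\delta)/2$ on every feature, for every classifier consistent with the lists. Proposition 1 shows that the blocking formula must then be unsatisfiable. The unused features do not occur in that formula, so its refutations remain subject to Theorem 1.

## 4 Conclusions

Switching between CXp's and AXp's can improve the order in which explanations appear, but it does not shorten the proof that none is missing. For CXp's of fixed size at most $d\ge2$, the worst-case exponent of $N$ in the length of that proof lies between $(d-1)/2$ and $d-1$, in both resolution and cutting planes, up to factors polynomial in $m$. With no bound on CXp size, the length can be superpolynomial even for a single decision tree.

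The exact exponent remains open, and our argument cannot close the gap, since it counts choices in only half of the blocks. The hard instances come from a probabilistic argument and are very large. The bounds do not cover solvers that introduce new variables or use rules, such as symmetry breaking, that preserve only satisfiability. They also do not limit how soon an uncertified FFA estimate becomes accurate.
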